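# Oscillations of Resource-Penalized Opinions: An Asymptotically Sharp Lower Bound on the Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast opinions can oscillate in the model of utility-maximizing agents with a resource penalty due to Wankhede, Mandal, Martínez and Tallapragada. Suppose that the antagonistic weights acting on agent $i$ have total magnitude at most $c_i$, and leave the graph, friendship weights, importance weights, preferences and resources arbitrary. We prove that the infimum of the periods attainable by $n$ agents is
$$\big(1+O(1/n)\big)\,\frac{2\pi^2}{\|\mathbf c\|_1+\sqrt n\,\|\mathbf c\|_2}$$
as $n\to\infty$, uniformly in $\mathbf c\neq\mathbf 0$. The same formula holds when $c_i$ instead bounds the amount by which agent $i$ violates the *weak antagonism* condition for global convergence. In both cases the lower bound holds for every differentiable convex penalty, and it is matched by stable limit cycles of the quartic model. For a uniform bound on the violation, we find the exact constant for every odd $n\ge3$. For two agents, we characterize the weights that permit oscillation for some preferences and find the exact infimum of the periods.

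**Index Terms:** Opinion dynamics, signed networks, periodic orbits, minimal period.

## I. Introduction

Antagonism can keep the opinions of a group from settling. Wankhede, Mandal, Martínez and Tallapragada [1] study this for agents whose opinions are restrained by limited resources. They prove global convergence when each agent's attachment to its own preference exceeds twice the total weight of its enemies. For two agents, they give necessary conditions for oscillation and exhibit a Hopf bifurcation. They leave periodic behavior of $n$ agents open.

We ask how much antagonism $n$ agents need in order to oscillate with a given period. The answer measures what survives of the convergence result once its hypothesis fails. It is not obvious that any positive amount is needed, since friendships may be arbitrarily strong and the penalty arbitrarily stiff.

### Literature Review

Oscillations on signed networks are usually found by Hopf bifurcation, as in [1] and [2]. This gives the frequency of small cycles near an equilibrium, but does not constrain other periodic solutions.

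Yorke [3] proved that the periods of a vector field with Euclidean Lipschitz constant $\ell$ are at least $2\pi/\ell$. See [4] for other norms, and [5] for bounds that do not depend on a self-adjoint linear part. These results give no uniform bound here, because neither the nonsymmetric linear part nor the slope of the nonlinearity is bounded. Frequency-domain tests [6] can exclude periods for a given linear part, whereas we optimize over all networks.

The closest results are linear. Dmitriev and Dynkin [7] showed, in effect, that the Laplacian eigenvalues of an $n$-node digraph with nonnegative weights satisfy $|\operatorname{Im}\lambda|\le\cot(\pi/n)\operatorname{Re}\lambda$. Kellogg and Stephens [8] replaced $n$ by the length of the longest cycle. Ohga, Ito and Kolchinsky [9] refined this using cycle affinities, and Baumann and Linnhoff-Popien [10] constrain several eigenvalues at once. These bounds neither cover nonlinear periodic orbits nor account for how antagonism is distributed among agents. We know of no earlier form of our heterogeneous bound, even for linear dynamics.

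We borrow three ideas. Examining an extreme point of the entries of an eigenvector goes back to [7]. Summing around a cycle and applying a polygonal isoperimetric inequality appears in [9], and we use an algebraic form of that inequality in the spirit of [11]. The penalty is handled by the multiplier inequality of Zames and Falb [12]. Our new ingredient is a family of planar gauges, one per harmonic, adapted to the orbit and to each agent's antagonism.

### Contributions

1. We bound the period from below by a function of the antagonism of each agent alone. We do the same for the violation of weak antagonism by each agent (Theorem IV.4).
2. For every nonzero profile of either quantity and all large $n$, we construct stable limit cycles that meet the bound within a factor $1+O(1/n)$ (Theorem V.4).
3. We give a bound in terms of the largest violation and the cycles of the graph (Theorem IV.1). Its worst case over graphs is exact for every odd $n\ge 3$ (Proposition V.2).
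4. We sharpen the two-agent necessary conditions of [1] to conditions on the weights that are also sufficient, for suitable preferences (Theorem VI.1).

### Notation

Vectors and matrices are bold, $\iota=\sqrt{-1}$, and $x^+=\max\{x,0\}$. Constants implied by $O(\cdot)$ are absolute. For $\mathbf c\in\mathbb R^n_{\ge0}$, let
$$\Lambda(\mathbf c):=\frac{\|\mathbf c\|_1+\sqrt n\,\|\mathbf c\|_2}{\pi}.$$
A *periodic solution* is always nonconstant. Its *frequency* is $\omega=2\pi/T$, where $T$ is its minimal period. A *stable limit cycle* is an exponentially orbitally stable periodic solution.

For real $T$-periodic functions, $\langle u,v\rangle:=\frac1T\int_0^Tuv\,dt$ and $\|u\|^2:=\langle u,u\rangle$. The coefficient of $e^{\iota m\omega t}$ in the Fourier series of $u$ is $\hat u(m)$.

### Organization of the paper

Section II collects tools and Section III states the problem. Section IV proves the bounds, and Section V constructs networks that match them. Section VI treats two agents, Section VII gives examples, and Section VIII concludes. The longer proofs are in the Appendix.

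## II. Preliminaries

We first recall a standard fact from planar convexity. Let $\rho>0$ be Lipschitz and $2\pi$-periodic. The function $G(se^{\iota\vartheta})=s\rho(\vartheta)$, $s\ge0$, is convex on $\mathbb C$ if and only if $\rho''+\rho\ge0$ as a distribution. We then call $G$ a *gauge*. Any subgradient $\eta$ of $G$ at $x$ satisfies
$$\operatorname{Re}(\bar\eta y)\le G(y),\qquad\forall y\in\mathbb C. \tag{1}$$

Next is the periodic form of the Zames–Falb inequality.

**Lemma II.1 (Averaging and monotone nonlinearities [12]).** Let $z$ be continuous and $T$-periodic, and let $\phi$ be continuous and nondecreasing. Let $K\ge0$ be $T$-periodic with mean one, and set $(K*z)(t):=\frac1T\int_0^TK(s)z(t-s)\,ds$. Then $\langle\phi(z),z-K*z\rangle\ge0$.

*Proof:* Let $\Phi'=\phi$. Convexity and Jensen's inequality give
$$\phi(z)(z-K*z)\ge\Phi(z)-\Phi(K*z)\ge\Phi(z)-K*\Phi(z).$$
The right side has mean zero. ∎

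**Theorem II.2 (Hopf bifurcation [13], [14]).** Consider a smooth family $\dot{\mathbf z}=\mathbf f(\mathbf z,s)$ with a smooth branch of equilibria. Suppose that at $s_*$ the Jacobian has simple eigenvalues $\pm\iota\nu$, $\nu>0$, which cross the imaginary axis with nonzero speed, and has no other eigenvalue on that axis.

(i) There are periodic solutions whose parameters tend to $s_*$ and whose frequencies tend to $\nu$.

(ii) Suppose also that the other eigenvalues have negative real parts and that $D^2_{\mathbf z}\mathbf f=0$ at the bifurcation point. Let $\mathbf x,\mathbf y$ be right and left eigenvectors for $\iota\nu$ with $\mathbf y^*\mathbf x=1$. If $\operatorname{Re}\,\mathbf y^*D^3_{\mathbf z}\mathbf f(\mathbf x,\mathbf x,\bar{\mathbf x})<0$, then these solutions are stable limit cycles. They exist for all $s$ near $s_*$ on the side where the equilibrium is unstable. •

## III. Modeling and Problem Setup

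### Opinion Dynamics

In the model of [1], agent $i\in\mathcal V=\{1,\dots,n\}$, $n\ge2$, holds an opinion $z_i\in\mathbb R$ and has utility
$$U_i(\mathbf z)=-\frac{w_i}2(z_i-p_i)^2-\sum_{k\in\mathcal V}\frac{a_{ik}}2(z_k-z_i)^2-\frac{z_i^4}{4r_i}.$$
Here $p_i\in\mathbb R$ is its preference, $w_i>0$ its importance weight, and $r_i>0$ its resources. The influence weights $a_{ik}$ are real, with $a_{ii}=0$. Agent $k$ is a *friend* of $i$ if $a_{ik}>0$ and an *enemy* if $a_{ik}<0$. Gradient ascent of each utility in its owner's opinion gives
$$\dot z_i=-w_i(z_i-p_i)+\sum_{k\in\mathcal V}a_{ik}(z_k-z_i)-\phi_i(z_i),\qquad\phi_i(z):=\frac{z^3}{r_i}. \tag{2}$$

**Definition III.1 (Antagonism and excess antagonism).** The *antagonism* of agent $i$ is $b_i:=\sum_{k:\,a_{ik}<0}|a_{ik}|$. Its *excess antagonism* is $\delta_i:=2b_i-w_i$. •

The weak antagonism condition of [1] says that $\delta_i<0$ for all $i$. It implies that (2) has a globally exponentially stable equilibrium [1, Sec. IV]. Given $\mathbf c\in\mathbb R^n_{\ge0}$, we consider two alternative assumptions.

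**(A1) (Bounded antagonism)** $b_i\le c_i$ for all $i\in\mathcal V$. •

**(A2) (Bounded excess antagonism)** $\delta_i\le c_i$ for all $i\in\mathcal V$. •

Neither assumption restricts friendships, preferences or resources. Under (A2), antagonistic weights may also be arbitrarily large.

### Objectives

Let $\omega_1^*(\mathbf c)$ and $\omega_2^*(\mathbf c)$ be the suprema of the frequencies of periodic solutions of (2), over all parameters satisfying (A1) and (A2), respectively. We seek these suprema and networks that approach them.

## IV. Lower Bounds on the Period

For a periodic solution, let $u_i$ be $z_i$ minus its time average, and let $y_i:=\dot z_i$.

### A. Uniformly Bounded Excess Antagonism

The *effective length* of a simple directed cycle is its length if it has an even number of antagonistic links, and twice its length otherwise.

**Theorem IV.1 (Period bound from the cycles of the network).** Let $\delta:=\max_i\delta_i$, and suppose that (2) has a periodic solution of frequency $\omega$. Then $\delta>0$, the network has a cycle, and the largest effective length $L$ of a cycle is at least $3$. Moreover,
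$$\omega<\delta\cot\frac\pi L\le\delta\cot\frac{\pi}{2n}.$$

*Proof:* Multiply (2) by $y_i$ and average. Terms that depend on $z_i$ alone drop out, so
$$\sum_ka_{ik}\langle u_k,y_i\rangle=\|y_i\|^2. \tag{3}$$
Next, differentiate (2), multiply by $y_i$ and average. If $z_i$ is nonconstant, then $\|z_iy_i\|>0$, and hence
$$\sum_ka_{ik}\langle y_k,y_i\rangle>\Big(w_i+\sum_ka_{ik}\Big)\|y_i\|^2=\Big(\sum_k|a_{ik}|-\delta_i\Big)\|y_i\|^2. \tag{4}$$

Fix $d>0$ with $d\ge\delta$, and add $d$ times (3) to (4). It follows that each nonconstant agent $i$ has a neighbor $k$ with
$$\operatorname{sgn}(a_{ik})\,\langle y_k+du_k,\,y_i\rangle>\|y_i\|^2 .$$
This neighbor is also nonconstant. Following such neighbors, we reach a cycle, say of effective length $\ell$.

Traverse the cycle, twice if it has an odd number of antagonistic links, and multiply each $u_i$ by the product of the signs met so far. This gives zero-mean functions $X_q$, $q\in\mathbb Z/\ell\mathbb Z$, with
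$$\sum_q\langle\dot X_{q+1}+dX_{q+1}-\dot X_q,\ \dot X_q\rangle>0 .$$
Expand $X_q(t)$ in the functions $e^{\iota(m\omega t+q\varphi)}$, where $m\neq0$ and $\varphi\in(2\pi/\ell)\mathbb Z$. By Parseval's identity, some pair $(m,\varphi)$ satisfies
$$d\,m\omega\sin\varphi>m^2\omega^2(1-\cos\varphi).$$
Thus $\sin\varphi\ne0$, so $\ell\ge3$, and $\omega<d\,|\cot(\varphi/2)|\le d\cot(\pi/L)$. If $\delta\le0$, letting $d\to0$ gives a contradiction. So $\delta>0$, and we may take $d=\delta$. Finally, $L\le2n$. ∎

### B. Heterogeneous Antagonism

Theorem IV.1 treats every agent as the most antagonistic one. This loses a factor of order $\sqrt n$ when only one agent has enemies. To recover it, we measure oscillations with a gauge whose normal is tilted by a prescribed amount at the phase of each agent. The next two results are proved in the Appendix.

**Lemma IV.2 (Gauge with prescribed tilts).** Let $x_1,\dots,x_n\in\mathbb C$, $P\in\{\pi,2\pi\}$, and $\mathbf g\in\mathbb R^n_{\ge0}$ with $\pi\Lambda(\mathbf g)\le P$. There is a gauge $G$, even if $P=\pi$, such that
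$$e^{-\|\mathbf g\|_2^2/2}|y|\le G(y)\le|y|,\qquad\forall y\in\mathbb C .$$
There are also numbers $\mu_i=\tau_i(1+\iota\sigma_i)$, with $e^{-\|\mathbf g\|_2^2}\le\tau_i\le1$ and $g_i\le\sigma_i\le\|\mathbf g\|_\infty$, such that
$$\overline{\mu_ix_i}\,x_i=(1-\iota\sigma_i)G(x_i)^2,\qquad\operatorname{Re}(\overline{\mu_ix_i}\,y)\le G(x_i)G(y),\quad\forall y\in\mathbb C. \tag{5}$$

For linear dynamics one gauge would suffice. The penalty, however, transfers energy between harmonics. We therefore use a gauge for each harmonic, chosen so that the resulting multipliers together satisfy the hypothesis of Lemma II.1.

**Proposition IV.3 (Some agent sustains the oscillation).** Let $P\in\{\pi,2\pi\}$, and let $\mathbf g\in\mathbb R^n_{\ge0}$ satisfy
$$\pi\Lambda(\mathbf g)\le P,\qquad\gamma:=\|\mathbf g\|_2\le\frac1{2\ln n+8}.$$
Set $\kappa=1$ if $P=\pi$, and $\kappa=e^{\gamma^2/2}$ if $P=2\pi$. If (2) has a periodic solution of frequency $\omega$, then some agent $i$ satisfies
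$$\omega g_i\le(1+\kappa)b_i-w_i .$$
This holds for arbitrary continuous nondecreasing functions $\phi_i$. •

We can now state the main bound.

**Theorem IV.4 (Period bound from the antagonism profile).** Let
$$\Lambda_+(\mathbf c):=\max\{\Lambda(\mathbf c),\ (4\ln n+16)\|\mathbf c\|_2\}.$$
Consider (2) with arbitrary continuous nondecreasing $\phi_i$. Every periodic solution satisfies

(i) $\omega\le(1+10/n)\,\Lambda_+(\mathbf c)$ under (A1);

(ii) $\omega\le\Lambda_+(\mathbf c)$ under (A2).

If $n\ge4\cdot10^4$, then $\Lambda_+(\mathbf c)=\Lambda(\mathbf c)$ for every $\mathbf c$.

*Proof:* By continuity of $\Lambda_+$, we may enlarge $\mathbf c$ slightly and assume that all $c_i>0$.

For (i), apply Proposition IV.3 with $P=2\pi$ and $\mathbf g=2\mathbf c/\Lambda_+(\mathbf c)$. This gives $\omega\le\frac{1+\kappa}2\Lambda_+(\mathbf c)$. Since $\gamma^2\le4\pi^2/n$ and $\gamma\le1/8$,
$$\frac{1+\kappa}{2}\le1+\frac{\gamma^2}4e^{\gamma^2/2}\le1+\frac{10}n .$$
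For (ii), take $P=\pi$ and $\mathbf g=\mathbf c/\Lambda_+(\mathbf c)$. The last claim holds because $\sqrt n\ge\pi(4\ln n+16)$ for $n\ge4\cdot10^4$. ∎

## V. Networks with the Fastest Oscillations

In this section, $\phi_i(z)=z^3/r_i$ and $\mathbf p=\mathbf 0$. We first show that the resources can be chosen to turn an oscillatory instability into a stable limit cycle.

**Lemma V.1 (Resources that stabilize an oscillation).** Let $\mathbf J\in\mathbb R^{n\times n}$ have simple eigenvalues $\alpha\pm\iota\nu$, $\nu>0$, and let all its other eigenvalues have real part less than $\alpha$. Suppose that an eigenvector $\mathbf x$ for $\alpha+\iota\nu$ has no zero entry, and set $r_i=|x_i|^2$. For $w<\alpha$ close to $\alpha$, the system
$$\dot z_i=(\mathbf J\mathbf z)_i-wz_i-z_i^3/r_i$$
has a stable limit cycle, whose frequency tends to $\nu$ as $w\uparrow\alpha$.

*Proof:* There are no quadratic terms at the origin. The $i$th entry of $D^3_{\mathbf z}\mathbf f(\mathbf x,\mathbf x,\bar{\mathbf x})$ is $-6x_i|x_i|^2/r_i=-6x_i$. So the quantity in Theorem II.2(ii) equals $-6$. ∎

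**Proposition V.2 (Exactness of the uniform bound).** For every odd $n\ge3$, there are parameters for which (2) has a stable limit cycle with $\omega/\max_i\delta_i$ arbitrarily close to $\cot(\pi/2n)$.

*Proof:* Take $a_{i,i+1}=-1$, with indices modulo $n$, no other links, and $w_i=w$. The linear part is $\mathbf J-w\mathbf I$, where $\mathbf J$ is circulant with eigenvalues $1-e^{2\pi\iota q/n}$. The rightmost pair is $1+e^{\pm\iota\pi/n}$. Apply Lemma V.1 and let $w\uparrow1+\cos(\pi/n)$. Then $\omega\to\sin(\pi/n)$ and $\delta_i\to1-\cos(\pi/n)$. ∎

For a general profile we use a ring of friends, in which each agent's enemy is almost opposite to it in phase. Given $\mathbf c\in\mathbb R^N_{\ge0}\setminus\{\mathbf 0\}$, write $\Lambda=\Lambda(\mathbf c)$ and define
$$\theta_j:=\frac2\Lambda\Big(c_j+\frac{\|\mathbf c\|_2}{\sqrt N}\Big),\qquad\vartheta_j:=\sum_{l<j}\theta_l,\qquad S:=\sum_j\theta_j^2 .$$
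Direct computation gives $S=8\pi\|\mathbf c\|_2/(\Lambda\sqrt N)$ and
$$\sum_j\theta_j=2\pi,\qquad\sum_jc_j\theta_j=\frac{\Lambda S}4,\qquad S\le\frac{8\pi^2}N. \tag{6}$$
Since every $\theta_l\le\sqrt S$, we can choose $k(j)\in\{1,\dots,N\}$ such that $\vartheta_{k(j)}$ is within $\sqrt S$ of $\vartheta_j+\pi$ modulo $2\pi$. For large $N$, we have $k(j)\notin\{j,j+1\}$. With a constant $D>0$ and indices modulo $N$, set
$$\Omega:=\frac{\Lambda}{1+D/N},\qquad\lambda_j:=\frac\Omega{\theta_j},\qquad(\mathbf J\mathbf x)_j:=\lambda_j(x_{j+1}-x_j)+c_j(x_j-x_{k(j)}). \tag{7}$$

**Lemma V.3 (Spectrum of the ring).** There are absolute constants $D$ and $N_0$ such that the following holds for $N\ge N_0$ and every such choice of $\mathbf c$ and $k(\cdot)$. The matrix $\mathbf J$ has exactly two eigenvalues with positive real part, counted with multiplicity. They are conjugate, and one has imaginary part $(1+O(1/N))\Lambda$ and an eigenvector with entries $x_j=e^{\iota\vartheta_j}(1+O(1/N))$. Moreover, $\sum_jc_j/\lambda_j<1/2$. •

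This lemma and the next theorem are proved in the Appendix.

**Theorem V.4 (Stable limit cycles that match the bounds).** There are absolute constants $C$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $\mathbf c\in\mathbb R^n_{\ge0}\setminus\{\mathbf 0\}$.

(i) Some parameters satisfying (A1) give a stable limit cycle with $\omega\ge(1-C/n)\Lambda(\mathbf c)$. In this network, each agent has one friend and at most one enemy, and each utility is strictly concave in its owner's opinion. The consensus $\mathbf 0$ is the only equilibrium of (2) and the only Nash equilibrium.

(ii) Some parameters satisfying (A2) give a stable limit cycle with $\omega\ge(1-C/n)\Lambda(\mathbf c)$. •

Theorems IV.4 and V.4 together answer the question of Section III.

**Corollary V.5 (Asymptotically exact maximal frequency).** As $n\to\infty$, uniformly in $\mathbf c\in\mathbb R^n_{\ge0}\setminus\{\mathbf 0\}$, both $\omega_1^*(\mathbf c)$ and $\omega_2^*(\mathbf c)$ are
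$$\big(1+O(1/n)\big)\,\frac{\|\mathbf c\|_1+\sqrt n\,\|\mathbf c\|_2}{\pi}. \qquad\blacksquare$$

**Remark V.6 (Origin of the two norms).** The following heuristic explains the formula. An agent that lags its friend by a phase $\theta_j$ loses about a fraction $\theta_j^2/2$ of the amplitude. An enemy in antiphase restores about a fraction $2c_j\theta_j/\omega$. Balancing these around a ring with $\sum_j\theta_j=2\pi$ gives
$$\omega\approx\frac2\pi\,\frac{(\mathbf c^\top\boldsymbol\theta)(\mathbf 1^\top\boldsymbol\theta)}{\|\boldsymbol\theta\|_2^2}.$$
The right side is largest when $\boldsymbol\theta$ bisects the angle between $\mathbf c$ and $\mathbf 1$, where it equals $\Lambda(\mathbf c)$. Theorem IV.4 shows that no other graph, and no large-amplitude oscillation, does asymptotically better. •

## VI. Oscillatory Behavior of Two Agents

For $n=2$, it is shown in [1, Sec. VI] that oscillation requires both links to be present, at least one to be antagonistic, and
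$$w_1+w_2+a_{12}+a_{21}<0. \tag{8}$$
Relations (3) and (4) supply the missing conditions.

**Theorem VI.1 (Exact conditions and frequency for two agents).** Fix $w_1,w_2,r_1,r_2>0$, and label the agents so that $a_{12}\le a_{21}$. Then (2) has a periodic solution for some $\mathbf p$ if and only if (8) holds, $a_{12}<0<a_{21}$, and
$$\omega_*^2:=|a_{12}|\,a_{21}-(w_2+a_{21})^2>0 .$$
In that case, every periodic solution has $\omega<\omega_*$, and the supremum of the frequencies over all $\mathbf p$ is $\omega_*$.

*Proof:* Suppose that a periodic solution exists. Then (8) holds by [1]. By Theorem IV.1 and its proof, the two agents form a cycle of effective length $4$, and both are nonconstant. Hence $a_{12}<0<a_{21}$.

Let $\beta:=w_2+a_{21}>0$. Since $\langle u_1,y_2\rangle=-\langle y_1,u_2\rangle$, relations (3) and (4) give
$$a_{21}\langle y_1,u_2\rangle=-\|y_2\|^2,\qquad a_{21}\|y_1\|^2=|a_{12}|\,\|y_2\|^2,\qquad a_{21}\langle y_1,y_2\rangle>\beta\|y_2\|^2 .$$
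The functions $y_2$ and $u_2$ are orthogonal, and $\|y_2\|\ge\omega\|u_2\|$ by Parseval's identity. Bessel's inequality therefore yields
$$|a_{12}|a_{21}\|y_2\|^2=\|a_{21}y_1\|^2>\beta^2\|y_2\|^2+\frac{\|y_2\|^4}{\|u_2\|^2}\ge(\beta^2+\omega^2)\|y_2\|^2 .$$
So $\omega^2<\omega_*^2$.

Conversely, assume the three conditions. Since $w_1,w_2>0$, for each $s$ there is a unique $\mathbf p(s)$, smooth in $s$, that makes $(s,0)$ an equilibrium. The Jacobian there is
$$\begin{bmatrix}-w_1-a_{12}-3s^2/r_1&a_{12}\\a_{21}&-\beta\end{bmatrix}.$$
By (8), its trace has a simple zero at some $s_*>0$. At $s_*$ the determinant is $\omega_*^2$. Theorem II.2(i) gives periodic solutions with frequencies tending to $\omega_*$. ∎

## VII. Examples

**Example VII.1 (A few agents with enemies).** Suppose that $q\ge1$ agents have antagonism at most $c$ and the others have none. By Corollary V.5, the supremum of the frequencies is $(1+O(1/n))\,c\,(q+\sqrt{qn})/\pi$. This is about $2cn/\pi$ for $q=n$, and about $c\sqrt n/\pi$ for $q=1$. Thus a single antagonistic link of fixed weight can sustain arbitrarily fast stable oscillations in a large enough group. •

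**Example VII.2 (Least total antagonism).** We have $\Lambda(\mathbf b)\le(1+\sqrt n)\|\mathbf b\|_1/\pi$, with equality when only one entry is nonzero. By Corollary V.5 and a rescaling of time, the infimum of the total antagonism $\sum_ib_i$ that permits frequency $\omega$ is $(1+O(1/n))\,\pi\omega/(1+\sqrt n)$. If antagonism is spread evenly, the total must be at least $(1-O(1/n))\,\pi\omega/2$. •

**Example VII.3 (Two agents).** The weights $w_1=w_2=1$, $a_{12}=-3$, $a_{21}=0.1$ meet all the necessary conditions of [1]. However, $\omega_*^2=0.3-1.21<0$, so no preferences or resources produce oscillation. For the weights simulated in [1], namely $a_{12}\approx-6.6667$, $a_{21}\approx3.3267$ and $w_2\approx1.3333$, we get $\omega_*\approx0.68$. Every periodic solution with those weights has period greater than $9.2$. •

## VIII. Conclusions

We found the shortest period of resource-penalized opinion dynamics, within a factor $1+O(1/n)$, for every nonzero profile of antagonism or excess antagonism. Stable limit cycles attain the bound to that accuracy. The constants are exact for two agents with given weights, and for odd $n$ under a uniform bound on the excess antagonism.

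The heterogeneous bounds hold for all $n$, but we proved them sharp only for large $n$ and did not optimize the thresholds. Their exact values at finite $n$ remain open, as does the best constant in Theorem IV.1 for even $n\ge4$.

## Appendix

### A. Proof of Lemma IV.2

Write $x_i=|x_i|e^{\iota\vartheta_i}$, with $\vartheta_i$ arbitrary if $x_i=0$. Let $[\vartheta]\in[0,P)$ denote $\vartheta$ modulo $P$. For $\beta\ge0$, define
$$\sigma_\beta(\vartheta):=\max\Big\{-\beta,\ \max_i\big(g_i-[\vartheta-\vartheta_i]\big)\Big\}.$$
This function is $P$-periodic, piecewise affine and right-continuous, and $\sigma_\beta(\vartheta)+\vartheta$ is nondecreasing. Since $\sigma_\beta+\beta\le\sum_i(g_i+\beta-[\vartheta-\vartheta_i])^+$, we have
$$\int_0^P\sigma_\beta\le-P\beta+\frac12\sum_i(g_i+\beta)^2 .$$
At $\beta=\|\mathbf g\|_2/\sqrt n$, the right side equals $\beta(\pi\Lambda(\mathbf g)-P)\le0$. At $\beta=0$, the integral is nonnegative. By continuity, some $\sigma:=\sigma_\beta$ has integral zero.

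Let $\psi$ be the $P$-periodic antiderivative of $\sigma$ with maximum $0$. Then
$$-\psi\le\int_0^P\sigma^+\le\tfrac12\|\mathbf g\|_2^2 .$$
For $\rho=e^\psi$, we have $\rho''+\rho=\rho\,(\sigma'+1+\sigma^2)\ge0$ as a measure. So $G(se^{\iota\vartheta}):=s\rho(\vartheta)$ is a gauge with the stated bounds, and it is even if $P=\pi$.

Where $\sigma$ is continuous, the gradient of $G$ is $\rho(\vartheta)(1+\iota\sigma(\vartheta))e^{\iota\vartheta}$. Put $\sigma_i:=\sigma(\vartheta_i)\in[g_i,\|\mathbf g\|_\infty]$. Letting $\vartheta\downarrow\vartheta_i$ shows that
$$\eta_i:=\rho(\vartheta_i)(1+\iota\sigma_i)e^{\iota\vartheta_i}$$
is a subgradient at $e^{\iota\vartheta_i}$. With $\tau_i:=\rho(\vartheta_i)^2$, we have $\mu_ix_i=G(x_i)\eta_i$. The identity in (5) is now immediate, and the inequality follows from (1). ∎

### B. Proof of Proposition IV.3

*Step 1: A gauge for each harmonic.* Set $\mathbf g^{(m)}:=\mathbf g/m$ for $1\le m\le n$, and $\mathbf g^{(m)}:=(\gamma/m)\mathbf 1$ for $m>n$. In the second case, $\pi\Lambda(\mathbf g^{(m)})=2n\gamma/m\le P$. So Lemma IV.2 applies to $\hat u_1(m),\dots,\hat u_n(m)$ and $\mathbf g^{(m)}$ for every $m\ge1$. Call the resulting gauge $G_m$. Note that
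$$\|\mathbf g^{(m)}\|_2\le\gamma,\qquad\sum_{m\ge1}\|\mathbf g^{(m)}\|_2^2\le\Big(\frac{\pi^2}6+1\Big)\gamma^2\le3\gamma^2. \tag{9}$$
In particular, $G_m(-y)\le\kappa G_m(y)$ for all $m$ and $y$.

Choose the agent $i$ that maximizes $2\sum_{m\ge1}G_m(\hat u_i(m))^2$, and let $M$ be the maximum. It is finite and positive. Let $\mu_m=\tau_m(1+\iota\sigma_m)$ be the number that Lemma IV.2 assigns to this agent at harmonic $m$. Then
$$g_i/m\le\sigma_m\le\gamma/m\ \text{ for all } m,\qquad\sigma_m=\gamma/m\ \text{ for } m>n. \tag{10}$$

Let $v$ be the real, zero-mean, square-integrable function with $\hat v(m)=\mu_m\hat u_i(m)$ for $m\ge1$. Parseval's identity, (5) and the Cauchy–Schwarz inequality give
$$\langle v,u_i\rangle=M,\qquad-\kappa M\le\langle v,u_k\rangle\le M,\quad\forall k\in\mathcal V .$$
They also give
$$\langle v,\dot z_i\rangle=2\sum_{m\ge1}m\omega\sigma_m\,G_m(\hat u_i(m))^2\ge\omega g_iM .$$
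Take the inner product of the $i$th equation of (2) with $v$. Each friend contributes at most zero, and each enemy $k$ contributes at most $(1+\kappa)|a_{ik}|M$. Hence
$$\omega g_iM\le\big((1+\kappa)b_i-w_i\big)M-\langle v,\phi_i(z_i)\rangle. \tag{11}$$

*Step 2: The sign of the penalty term.* Define
$$K(t):=1+2\operatorname{Re}\sum_{m\ge1}(1-\mu_m)e^{\iota m\omega t},$$
and split the coefficients as
$$1-\mu_m=(1-\tau_m)(1+\iota\sigma_m)-\iota\sigma_m .$$
We have $0\le1-\tau_m\le\|\mathbf g^{(m)}\|_2^2$. So by (9) and (10), the series converges in $L^2$. The function $K$ has mean one, and $v=z_i-K*z_i$.

The terms $(1-\tau_m)(1+\iota\sigma_m)$ have absolute sum at most $3\gamma^2\sqrt{1+\gamma^2}\le\gamma$. By (10), the terms $-\iota\sigma_m$ contribute to the real part of the series the amount
$$\sum_{m\ge1}\sigma_m\sin m\omega t=\gamma\sum_{m\ge1}\frac{\sin m\omega t}m-\sum_{m\le n}\Big(\frac\gamma m-\sigma_m\Big)\sin m\omega t .$$
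The first sum on the right is the sawtooth function, which is bounded by $\pi/2$. The second is bounded by $\gamma(1+\ln n)$. Therefore, almost everywhere,
$$K\ge1-2\gamma\Big(\ln n+2+\frac\pi2\Big)\ge0 .$$
Lemma II.1 gives $\langle v,\phi_i(z_i)\rangle\ge0$, and the claim follows from (11). ∎

### C. Proof of Lemma V.3

Take $N\ge D$ large. Then $\Lambda/2\le\Omega\le\Lambda$, and the implied constants in Steps 1–3 do not depend on $D$. Let $\epsilon_j:=c_j/\lambda_j$ and $E:=\sum_j\epsilon_j$. By (6) and $c_j\le\Lambda\theta_j/2$,
$$\epsilon_j\le\theta_j^2=O(1/N),\qquad E=\frac S4\Big(1+\frac DN\Big)\le\frac S2 .$$
In particular, $E<1/2$. The equation $\mathbf J\mathbf x=\Omega\zeta\mathbf x$ is equivalent to
$$x_{j+1}=(1+\zeta\theta_j)x_j-\epsilon_j(x_j-x_{k(j)}),\qquad j=1,\dots,N, \tag{12}$$
together with the closing condition $x_{N+1}=x_1$.

*Step 1: No eigenvalue has $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge3/2$.* Suppose that one does, and normalize $\|\mathbf x\|_\infty=1$. By (12),
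$$|x_{j+1}|\ge\big(1+\tfrac94\theta_j^2\big)^{1/2}|x_j|-2\epsilon_j .$$
Going around the ring from an entry of modulus one shows that all $|x_j|\ge1-2E$. Summing over $j$ then gives
$$2E\ge(1-2E)\sum_j\Big[\big(1+\tfrac94\theta_j^2\big)^{1/2}-1\Big]=\Big(\frac98-O(1/N)\Big)S .$$
This contradicts $2E\le S$.

*Step 2: Eigenvalues with $|\zeta|<3/2$.* For $|\zeta|\le2$ and $j\le N+1$, let
$$\Pi_j:=\prod_{l<j}(1+\zeta\theta_l)=e^{\zeta\vartheta_j}\big(1+O(1/N)\big).$$
Without the closing condition, (12) is equivalent to
$$x_j=\Pi_jx_1-\sum_{l<j}\frac{\Pi_j}{\Pi_{l+1}}\,\epsilon_l\,(x_l-x_{k(l)}).$$
The sum defines an operator of $\infty$-norm $O(E)=O(1/N)$. So $x_1$ determines $x_2,\dots,x_{N+1}$ uniquely, and analytically in $\zeta$. For $x_1=1$, we get
$$x_j=e^{\zeta\vartheta_j}\big(1+O(1/N)\big),\qquad F(\zeta):=x_{N+1}-1=e^{2\pi\zeta}-1+O(1/N).$$

The function $F$ is the Schur complement obtained by eliminating $x_2,\dots,x_{N+1}$ from (12) and the closing condition. Hence $\det(\Omega\zeta\mathbf I-\mathbf J)$ equals $F(\zeta)$ times a nonvanishing analytic function. By Rouché's theorem, $F$ has exactly three zeros in $|\zeta|<3/2$. They are simple and lie within $O(1/N)$ of $0$, $\iota$ and $-\iota$. The first is exactly $0$, because $\mathbf J\mathbf 1=\mathbf 0$.

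*Step 3: The real part of the zero near $\iota$.* Let $\zeta=\iota+O(1/N)$ be this zero, and put $\xi:=\operatorname{Re}\zeta$. Then $x_j=e^{\iota\vartheta_j}(1+O(1/N))$. By the choice of $k(j)$, the ratio $x_{k(j)}/x_j$ has real part $-1+O(1/N)$ and imaginary part $O(N^{-1/2})$. So (12) gives $x_{j+1}/x_j=1+R_j+\iota I_j$, where
$$R_j=\xi\theta_j-2\epsilon_j+O(\theta_j^2/N),\qquad I_j=\theta_j\big(1+O(1/N)\big).$$
Both $R_j^2$ and $I_j^4$ are $O(\theta_j^2/N)$. Therefore
$$\ln|x_{j+1}/x_j|=\xi\theta_j-2\epsilon_j+\tfrac12\theta_j^2+O(\theta_j^2/N).$$
The left sides sum to zero, so
$$2\pi\xi=2E-\frac S2+O(S/N)=\frac S{2N}\big(D+O(1)\big).$$

Now fix $D$ large enough that the right side is positive, and then fix $N_0$. The eigenvalue $\Omega\zeta$ has positive real part and imaginary part $(1+O(1/N))\Lambda$. By Steps 1 and 2, its conjugate is the only other eigenvalue with positive real part. ∎

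### D. Proof of Theorem V.4

*Part (i).* Use (7) with $N=n$. Set $a_{j,j+1}=\lambda_j$, $a_{j,k(j)}=-c_j$ and $w_j=w$, with no other links. Then (A1) holds, and the linear part of (2) is $\mathbf J-w\mathbf I$. Lemmas V.3 and V.1 give resources and a value $w>0$ for which there is a stable limit cycle of frequency at least $(1-O(1/n))\Lambda(\mathbf c)$.

Since $\lambda_j>c_j$, each $U_j$ is strictly concave in $z_j$. So the Nash equilibria are exactly the equilibria of (2). An equilibrium satisfies
$$z_{j+1}-z_j=\chi_jz_j-\epsilon_j(z_j-z_{k(j)}),\qquad\chi_j:=\frac{w+z_j^2/r_j}{\lambda_j}>0,$$
where $\epsilon_j=c_j/\lambda_j$ and $E=\sum_j\epsilon_j<1/2$.

Suppose that $\mathbf z\neq\mathbf 0$. Since the vector field is odd, we may assume that $\max_jz_j=\|\mathbf z\|_\infty$. Induction around the ring from a maximal entry gives $z_j\ge(1-2E)\|\mathbf z\|_\infty>0$ for all $j$. Let $\Delta:=\max_jz_j-\min_jz_j$. Then $z_j-z_{j+1}\le\epsilon_j\Delta$ for all $j$. Summing from a maximal entry to a minimal one gives $\Delta\le E\Delta$, so $\Delta=0$. But then $\chi_jz_j=0$, a contradiction.

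*Part (ii).* First let $n$ be odd. Use (7) with $N=2n$ and the profile $\tilde{\mathbf c}=\frac12(\mathbf c,\mathbf c)$, for which $\Lambda(\tilde{\mathbf c})=\Lambda(\mathbf c)$. Here $\vartheta_{j+n}=\vartheta_j+\pi$ for $j\le n$, so we may take $k(j)=j+n$ modulo $2n$.

The matrix $\mathbf J$ commutes with the shift by $n$. Its eigenvector in Lemma V.3 belongs to a simple eigenvalue, so it satisfies $x_{j+n}=\pm x_j$ with one sign for all $j$. The estimate on its entries forces the minus sign.

On the invariant subspace $\{x_{j+n}=-x_j\}$, use the coordinates $z_j=(-1)^jx_j$. They are $n$-periodic in $j$ because $n$ is odd. In these coordinates, the restriction of $\mathbf J$ is
$$(\mathbf J'\mathbf z)_j=(c_j-\lambda_j)z_j-\lambda_jz_{j+1},\qquad j\in\mathbb Z/n\mathbb Z .$$
It has the same two eigenvalues with positive real part, and no others. The matrix $\mathbf J'-w\mathbf I$ is the linear part of (2) for
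$$a_{j,j+1}=-\lambda_j,\qquad w_j=2\lambda_j-c_j+w .$$
For $w>0$, we have $w_j>0$ because $\lambda_j>c_j/2$. Also $\delta_j=c_j-w<c_j$, so (A2) holds. Lemma V.1 gives the required limit cycle.

If $n$ is even, isolate an agent with the smallest $c_i$, whose opinion then decays exponentially to zero. The profile $\mathbf c'$ of the other $n-1$ agents satisfies $\Lambda(\mathbf c')\ge(1-1/n)\Lambda(\mathbf c)$. Applying the odd case to them completes the proof. ∎
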